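# The Query Exponent of Short Association Rule Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short association rules can be extracted from a template by greedy methods that see the data only through COUNT queries (see [17]). We study how far any method of this kind can be improved. Let the table have at most $n$ objects and the template $m$ descriptors, where $m/\log n\to\infty$ and $m=n^{o(1)}$. For every fixed confidence threshold and every fixed real $\rho\ge1$, finding a rule at most $\rho$ times as long as the shortest one takes $n^{1/\lfloor\rho\rfloor+o(1)}$ queries in the worst case. The lower bound is unconditional and holds for adaptive randomized algorithms that receive exact counts for arbitrary conditions. The matching algorithms use randomness and exponential time, and for confidence below 100% they use negated descriptors. We also treat growing ratios, tables of unrestricted size, frequent templates and distributed tables.

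## 1 Introduction

Association rules are usually mined by finding a template and then splitting it into a premise and a conclusion. Nguyen and Nguyen [17] proved that finding the shortest premise with a prescribed confidence is NP-hard, and identified the minimal premises with the $\alpha$-reducts of a decision table. They observed that their greedy algorithm never has to build this table. Everything it needs is obtained by queries

`SELECT COUNT ... WHERE ...`

For $n$ objects and $m$ descriptors, the greedy algorithm asks $O(m^2)$ queries and approximates the shortest rule within $1+\ln n$ (see [18, 15]). For confidence 100% the problem is set cover, so this ratio is essentially optimal in polynomial time unless P = NP [5]. However, templates are often short and tables very large. Then access to the data may cost more than computation, and NP-hardness does not tell us how many queries a better rule requires.

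In this paper we answer that question. We allow randomness and unlimited computation, and fix the confidence threshold $c$.

1. If $m/\log n\to\infty$ and $m=n^{o(1)}$, a fixed ratio $\rho$ costs $n^{1/\lfloor\rho\rfloor+o(1)}$ queries. So ratio 1.99 has the same exponent as reading the table, while ratio 2 has half that exponent.
2. With $Q=m^{\omega(1)}$ queries, the best ratio is $(1+o(1))\ln n/\ln Q$, provided that this quotient tends to infinity and $\ln n=o(m)$.
3. For tables of unrestricted size, a fixed ratio $\rho$ costs $\left(1+(\rho-1)^{\rho-1}/\rho^\rho\right)^m$ queries, up to factors polynomial in $m$.
4. If $c<1$ and the template is supported by a constant fraction of the objects, $O(m^5)$ queries give a rule with at most one descriptor too many. Finding a shortest rule can require $\Omega(n/\log^2n)$ queries, even for $m=O(\log n)$.

The closest earlier result concerns streaming set cover, where the *columns* of the table arrive one by one. Following [4, 9], Assadi [1] proved a space lower bound $\tilde\Omega(mn^{1/\rho})$ and gave a corresponding algorithm with ratio $r+\varepsilon$ for integers $r$. His instances separate optimum 2 from optimum above $2r$, so a stepwise dependence on the ratio is partly visible there. But $m^2$ COUNT queries decide whether the optimum is 2. We need instances in which the number of plausible solutions far exceeds $m$, and we divide the *rows* among the players.

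Other query lower bounds for covering problems concern oracles that reveal single incidences [11] or return inexact counts [2, 10]. For exact counts, Chakrabarty and Huang [3] showed that $O(mn)$ queries reconstruct the whole instance and that reconstruction needs $\Omega(mn/\log n)$. The base in item 3 is that of the approximate exhaustive search of Esmer et al. [6], which uses yes/no feasibility tests. We show that arbitrary exact counts do not improve it.

Our lower bounds use multiparty set disjointness [8], as does the coverage lower bound of [14]. The boxes of Section 3 are related to the partition systems of [7] and the code-based gadgets of [12]. Our algorithms adapt iterated sampling [4, 9, 1] and the halving method [13]. The main contribution is the lower bounds.

Section 2 fixes the notation. Section 3 constructs the hard tables, and Section 4 derives the lower bounds. Section 5 gives the matching algorithms and the resulting trade-offs. Section 6 concludes.

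## 2 Basic notions

### 2.1 Templates and association rules

An *instance* consists of an information table with $n$ objects, a template $T=D_1\wedge\dots\wedge D_m$ satisfied by $s\ge1$ of them, and a threshold $c\in(0,1]$. We identify the descriptors with $[m]=\{1,\dots,m\}$. The *row* of an object is the set of descriptors that it satisfies.

A set $P\subseteq[m]$ defines the rule

$$\bigwedge_{i\in P}D_i\Rightarrow\bigwedge_{i\notin P}D_i$$

of length $|P|$. An *exception* of $P$ is an object whose row contains $P$ and is different from $[m]$. If $P$ has $e(P)$ exceptions, the confidence of its rule is $s/(s+e(P))$. This is at least $c$ exactly when

$$e(P)\le t,\qquad\text{where } t=\lfloor(1/c-1)s\rfloor .$$

We call such a set *confident*, and write $opt$ for the least size of a confident set. Supersets of confident sets are confident. The minimal confident sets give the $c$-representative rules of [17].

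For $\Lambda\ge1$, an instance is *$\Lambda$-bounded* if

$$n-s\le\Lambda(t+1).$$

Every instance is $n$-bounded. The parameter also has a rough set meaning. Representative rules correspond to $\alpha$-reducts with $1-\alpha=(1/c-1)s/(n-s)$ (see [17]), and for $0\le\alpha<1$ the instance is $1/(1-\alpha)$-bounded.

### 2.2 COUNT queries

An algorithm knows $m$ and $c$. A *query* names any family of subsets of $[m]$, and the answer is the exact number of objects whose rows belong to it. Our lower bounds allow all queries. Our algorithms use two special kinds:

- a *positive* query counts the objects satisfying a conjunction of descriptors of $T$;
- a *signed* query does the same for a conjunction of descriptors and negated descriptors.

Two positive queries give $n$ and $s$, and one more gives any value $e(P)$. In particular, $m$ further queries reduce a confident set to a minimal one.

An algorithm has *ratio* $\rho\ge1$ on a class of instances if, on each of them, it returns a confident set of size at most $\rho\cdot opt$ with probability at least $2/3$. Queries may be adaptive, and we count them in the worst case.

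We also consider *protocols*, in which the objects are divided among $p$ players who share random bits and write on a common board. The output must be determined by the board and the random bits. The ratio is defined in the same way.

### 2.3 Set disjointness

In the disjointness problem, $p$ players hold sets $S_1,\dots,S_p\subseteq[N]$. Either the sets are pairwise disjoint, or they share one element and are otherwise disjoint. The players must decide which case holds.

**Fact 1** (Gronemeier [8, Theorem 1.2]). *There is an absolute constant $\kappa>0$ such that, for $p\ge2$ and $N\ge p^2$, every protocol for this problem with error at most $1/3$ writes at least $\kappa N/p$ bits in the worst case.*

The bound in [8] is stated for private random bits and a small constant error. A majority vote reduces the error at a constant factor in cost. Newman's argument [16] removes shared randomness at the cost of $O(\log(pN))$ bits, which is negligible against $N/p\ge\sqrt N$.

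## 3 From set systems to hard information tables

### 3.1 The reduction

A *$(p,k,L)$-system* on $[m]$ consists of $k$-element sets $K_1,\dots,K_N$ and a family $\mathcal R$ of proper subsets of $[m]$ such that:

1. every member of $\mathcal R$ contains $K_j$ for fewer than $p$ indices $j$;
2. every set of size at most $L$ is contained in a member of $\mathcal R$.

We can enlarge $m$ freely by adding the new descriptors to all members of $\mathcal R$.

**Lemma 1.** *Suppose that such a system exists with $p\ge2$ and $N\ge p^2$, and let $\lfloor\rho k\rfloor\le L$. Fix any $c$ and $s$. On $p|\mathcal R|$-bounded instances with $m$ descriptors and support $s$, every $p$-player protocol with ratio $\rho$ writes at least $\kappa N/p$ bits. Every algorithm with ratio $\rho$ on these instances asks at least*

$$\frac{\kappa N}{p^2\lceil\log_2(|\mathcal R|+1)\rceil}\ \ge\ \frac{\kappa N}{p^2m}$$

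*queries.*

**Proof.** Given $S_1,\dots,S_p$, the players form a table with $m$ binary attributes. The first player creates $s$ objects with row $[m]$. In addition, player $i$ creates $t+1$ objects with row $x$ for every $x\in\mathcal R$ that contains no $K_j$ with $j\in S_i$. The instance is $p|\mathcal R|$-bounded.

If $j$ belongs to all the sets $S_i$, then $K_j$ has no exceptions. Hence $opt\le k$.

Suppose that the sets are pairwise disjoint. Player $i$ omits a row $x$ only if $K_j\subseteq x$ for some $j\in S_i$. Different players need different indices, so by condition 1 some player creates $x$. By condition 2, every set of size at most $L$ now has at least $t+1$ exceptions. Hence $opt>L$.

A successful output therefore has size at most $L$ exactly in the intersecting case, and Fact 1 gives the bound for protocols.

The players can simulate an algorithm using their shared random bits. For each query, each player announces how many of the rows that he selected from $\mathcal R$ satisfy it. This determines the answer and takes $p\lceil\log_2(|\mathcal R|+1)\rceil$ bits. Finally, $|\mathcal R|<2^m$. $\square$

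### 3.2 Boxes

We need $L$ close to $(r+1)k$, with only about $N^r$ rows. For $r$ fixed, fewer rows cannot be expected when $p=r+1$, since every choice of $r$ indices needs its own row. The construction below shows that raising $L$ from $rk$ to almost $(r+1)k$ costs very little.

Let $q>r\ge1$ and $k\ge d\ge1$. Take $[k]\times[q]$ as the set of descriptors. For a $d$-element set $I\subseteq[k]$ and $r$-element sets $A_i\subseteq[q]$, $i\in I$, the corresponding *box* is

$$\{(i,v): i\notin I\ \text{ or }\ v\in A_i\}.$$

There are $\binom kd\binom qr^d$ boxes, and each is a proper subset of the descriptors. The *graph* of a word $w\in[q]^k$ is the set $\{(i,w_i):i\in[k]\}$.

**Lemma 2.** *Let $L<(r+1)(k-d+1)$, and let $K_1,\dots,K_N$ be graphs of words such that:*

*(a) every box contains $K_j$ for at most $\lambda$ indices $j$;*

*(b) for any $r+1$ distinct indices, the union of the corresponding sets $K_j$ has more than $L$ elements.*

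*Then these sets belong to an $(r+1,k,L)$-system with*

$$|\mathcal R|\le\binom kd\binom qr^d(k+1)^\lambda .$$

**Proof.** To *trim* a box, choose one element or no element from each $K_j$ that it contains, and delete the chosen elements. By (a), a box can be trimmed in at most $(k+1)^\lambda$ ways. Let $\mathcal R$ consist of the trimmed boxes that contain $K_j$ for at most $r$ indices. Condition 1 and the size bound hold.

Let $|P|\le L$. At most $k-d$ of the sets $\{i\}\times[q]$ contain more than $r$ elements of $P$. Choosing $I$ among the other coordinates, we find a box containing $P$.

For each $K_j$ that lies in this box but not in $P$, delete an element of $K_j\setminus P$. The trimmed box contains $P$, and it contains $K_j$ only if $K_j\subseteq P$. By (b), this happens for at most $r$ indices. So the trimmed box belongs to $\mathcal R$, which proves condition 2. $\square$

### 3.3 The Example

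Let $r=d=1$, $k=2$, $q=3$, $L=3$ and $K_j=\{(1,j),(2,j)\}$. There are six boxes, and no trimming is needed.

| (1,1) | (1,2) | (1,3) | (2,1) | (2,2) | (2,3) | contains |
|:-:|:-:|:-:|:-:|:-:|:-:|:-:|
| 1 | 0 | 0 | 1 | 1 | 1 | $K_1$ |
| 1 | 1 | 1 | 1 | 0 | 0 | $K_1$ |
| 0 | 1 | 0 | 1 | 1 | 1 | $K_2$ |
| 1 | 1 | 1 | 0 | 1 | 0 | $K_2$ |
| 0 | 0 | 1 | 1 | 1 | 1 | $K_3$ |
| 1 | 1 | 1 | 0 | 0 | 1 | $K_3$ |

If the two players hold disjoint sets, all six rows occur. A confident set then needs two descriptors from each half of the table, so $opt=4$. If both players hold the index 1, the first two rows are absent and $K_1$ gives a rule of length 2.

Here the sets $K_j$ are disjoint, so $N<m$. Larger values of $d$ let them overlap, and then $N$ can be exponential in $m$.

## 4 Lower bounds for short association rules

The main theorem applies to templates of logarithmic length, and it allows $r$ to grow.

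**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there is a constant $a$ with the following property. Let the integers $r\ge1$, $m\ge2$ and the number $\Lambda$ satisfy*

$$m\ge a\ln\Lambda\qquad\text{and}\qquad\Lambda^{1/r}\ge m^a .$$

*Then, for any $c$ and $s$, every algorithm with ratio $(1-\varepsilon)(r+1)$ on $\Lambda$-bounded instances with $m$ descriptors and support $s$ asks at least $\Lambda^{(1-\varepsilon)/r}$ queries.*

**Proof.** Put $b=\lceil10/\varepsilon\rceil$, $C=16^{b^2}$ and $X=\Lambda^{1/r}$. Let $d$ be the largest integer for which $Y=16^{bd}$ satisfies $Y^{b+2}\le X$. Since $X\ge2^a$, the choice of $a$ makes $X$ and $d$ as large as we wish in terms of $b$. We also take $a\ge C$. Set

$$q=Cr,\quad k=2bd,\quad L=(r+1)(k-2d),\quad N=Y^{b-1},\quad\lambda=(b+1)r .$$

Then $C^d=Y^b$, $2^k=Y^{1/2}$, and

$$(1-\varepsilon)(r+1)k\le L<(r+1)(k-d+1).$$

Let $K_1,\dots,K_N$ be the graphs of independent uniformly random words. We check the hypotheses of Lemma 2.

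*Hypothesis (a).* Since $4^b\mathrm e\le16^b/4$, the number of boxes is at most

$$2^k(\mathrm eC)^{rd}\le(4^b\mathrm e)^{rd}\,Y^{br}\le\tfrac14Y^{(b+1)r}.\tag{1}$$

A fixed box contains a random graph with probability $(r/q)^d=Y^{-b}$. It therefore contains at least $\lambda$ of our graphs with probability at most $(NY^{-b})^\lambda=Y^{-(b+1)r}$. By (1), hypothesis (a) fails with probability at most $1/4$.

*Hypothesis (b).* Fix $r+1$ indices and reveal the symbols of their words one at a time. Whatever has been revealed, the next symbol repeats an earlier symbol in the same coordinate with probability at most $r/q=1/C$. A union of size at most $L$ requires at least $2d(r+1)$ repetitions among the $(r+1)k$ symbols. Summing over the indices and the positions of the repetitions, we see that (b) fails with probability at most

$$\left(N\,2^k\,C^{-2d}\right)^{r+1}=Y^{-(b+1/2)(r+1)}<\tfrac14 .$$

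Hence suitable words exist, and Lemma 2 gives an $(r+1,k,L)$-system. For large $d$ we have $2(k+1)^{b+1}\le Y$. Together with (1) and $r+1\le2^r$, this gives

$$(r+1)|\mathcal R|\le\left(2(k+1)^{b+1}Y^{b+1}\right)^r\le Y^{(b+2)r}\le\Lambda .$$

The system uses $kq=2bdCr\le Cr\ln X=C\ln\Lambda\le m$ descriptors, and we enlarge it to exactly $m$.

The maximality of $d$ gives $Y>16^{-b}X^{1/(b+2)}$, so $N\ge X^{1-3/b}/C$. Also $r+1\le m\le X^{1/a}$, so $N\ge(r+1)^2$ for large $a$. By Lemma 1, the number of queries is at least

$$\frac{\kappa N}{m^3}\ge\frac\kappa C\,X^{1-3/b-3/a}\ge\frac\kappa C\,X^{1-0.6\varepsilon}\ge X^{1-\varepsilon},$$

again for large $a$. $\square$

For a fixed ratio and longer templates, Reed–Solomon codes give explicit systems and remove the loss in the exponent.

**Theorem 2.** *Fix $\rho\ge1$ and $\varepsilon>0$, and put $r=\lfloor\rho\rfloor$. For any $c$ and $s$, consider $\Lambda$-bounded instances with $\lfloor\Lambda^\varepsilon\rfloor$ descriptors and support $s$. As $\Lambda\to\infty$, an algorithm with ratio $\rho$ needs $\Omega(\Lambda^{1/r}/\log\Lambda)$ queries, and an $(r+1)$-player protocol with ratio $\rho$ needs $\Omega(\Lambda^{1/r})$ bits.*

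**Proof.** Fix an integer $d>1/\varepsilon$. Since $\rho<r+1$, we can fix $k\ge d$ such that

$$L=(r+1)k-(r+1)^2d\ \ge\ \rho k .$$

Note that $L<(r+1)(k-d+1)$. For a large prime $q$, take the $N=q^d$ words obtained by evaluating the polynomials of degree less than $d$ over $\mathbb F_q$ at $k$ distinct points.

By interpolation, every box contains exactly $r^d$ of their graphs. Two graphs share at most $d-1$ elements, so any $r+1$ of them have a union of size at least

$$(r+1)k-\binom{r+1}2(d-1)>L.$$

Lemma 2 gives a system with $(r+1)|\mathcal R|\le Aq^{rd}$, where $A$ does not depend on $q$.

Choose the largest prime $q$ with $Aq^{rd}\le\Lambda$. By Bertrand's postulate, $N=\Theta(\Lambda^{1/r})$. The number of descriptors is $kq=O(\Lambda^{1/(rd)})=o(\Lambda^\varepsilon)$. Lemma 1 gives both bounds. $\square$

In these tables $opt\le(r+1)k$ is bounded by a constant, because a set with $r+1$ descriptors in every coordinate lies in no box. Once read, the tables can be solved in polynomial time. The obstacle is thus separate from NP-hardness.

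When the number of objects is unrestricted, the cost depends continuously on $\rho$. Put $z=(\rho-1)^{\rho-1}/\rho^\rho$, with $0^0=1$. The upper bound in the next theorem is the approximate exhaustive search of [6].

**Theorem 3.** *Fix $\rho\ge1$ and $c$. On all instances with $m$ descriptors, the number of queries needed for ratio $\rho$ is $(1+z)^m$, up to factors polynomial in $m$. Positive queries suffice for the upper bound.*

**Proof.** Let

$$B=\max_{1\le k<m/\rho}\binom mk\Big/\binom{\lfloor\rho k\rfloor}k .$$

By Stirling's formula, the denominator equals $z^{-k}$ up to polynomial factors. The largest term of $\sum_k\binom mkz^k$ occurs at $k=mz/(1+z)+O(1)$. Since $\rho z\le1$, this value is admissible for large $m$. So $B=(1+z)^m$ up to polynomial factors.

For the upper bound, test $\emptyset$ and $[m]$. For each admissible $k$, also test $\lceil2B\rceil$ random sets of size $\lfloor\rho k\rfloor$. Return the smallest confident set found. If $opt=k$ is admissible, each of these random sets contains a fixed optimal set with probability at least $1/B$. Otherwise $\emptyset$ or $[m]$ is a valid answer.

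For the lower bound, take $k$ attaining $B$, and put $L=\lfloor\rho k\rfloor<m$. Let $\mathcal R$ consist of all $L$-element sets, and draw $N=\lfloor B\rfloor$ independent uniformly random $k$-element sets. A fixed row contains at least $m$ of them with probability at most $\binom NmB^{-m}\le1/m!$. Since $2^m<m!$ for $m\ge4$, an $(m,k,L)$-system exists. For large $m$, Lemma 1 gives the bound $\kappa\lfloor B\rfloor/m^3$. $\square$

Finally, an exact solution remains expensive for frequent templates, where $\Lambda$ is a constant.

**Theorem 4.** *Fix $c\in(0,1)$. For every even $m\ge4$ there is a class of 3-bounded instances with $m$ descriptors, $n=\Theta(\sqrt m\,2^m)$ objects and support $s\ge cn/4$, on which ratio 1 requires $\Omega(n/\log^2n)$ queries.*

**Proof.** Put $k=m/2$, $N=\binom mk$ and $g=\lfloor1/c\rfloor$. List all $k$-element sets as $K_1,\dots,K_N$. Two players hold $S_1,S_2\subseteq[N]$, and player $i$ creates $g$ objects with row $K_j$ for every $j\notin S_i$.

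Add $gN$ objects with row $[m]\setminus\{v\}$ for every $v\in[m]$. Add also $s$ objects with row $[m]$, where $s$ is the least integer with $(1/c-1)s\ge gNk$. Since $1/c-1<g$, we have

$$gNk\le t<gNk+g .$$

The added objects give every set $P$ exactly $gN(m-|P|)$ exceptions. So no set of size less than $k$ is confident, and $K_j$ is confident exactly when $j\in S_1\cap S_2$. An algorithm with ratio 1 therefore solves disjointness. As in Lemma 1, a query is simulated with $2m$ bits, so $\Omega(N/m)$ queries are needed.

We have $n-s\le gN(2k+2)\le3(t+1)\le3s/c$. Hence the instances are 3-bounded and $s\ge cn/4$. Moreover $n=\Theta(mN)$ and $m=\Theta(\log n)$, which gives the stated bounds. $\square$

## 5 Searching for short association rules with few queries

### 5.1 The approximate algorithms

Signed queries let us draw the row of a uniformly random exception of $P$. We decide the descriptors outside $P$ one at a time, with probabilities proportional to the numbers of matching exceptions. Each such number is the answer to a signed query, reduced by $s$ if the query contains no negation. One sample costs $O(m)$ queries. Following all nonempty branches instead reads all the rows with $O(mn)$ queries.

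> **Extension by sampling**
>
> **Input:** a $\Lambda$-bounded instance, a set $P_0$, and integers $0\le k\le m$ and $1\le r\le m$.
>
> **Output:** a set of size at most $|P_0|+rk+1$.
>
> 1. Set $P:=P_0$, $\eta:=1/(24m)$, $\gamma:=\eta\Lambda^{-1/r}$ and $M:=\lceil15m/(\eta\gamma)\rceil$.
> 2. Repeat $r$ times, stopping early if $e(P)=0$: draw $M$ independent exceptions of $P$, find a $k$-element set $B$ contained in the fewest sampled rows, and set $P:=P\cup B$.
> 3. If $P$ is not confident, add the descriptor that leaves the fewest exceptions. Return $P$.

**Lemma 3.** *If $P_0\cup K$ is confident for some $k$-element set $K$, then the output is confident with probability at least $2/3$. The procedure asks $O(rm^4\Lambda^{1/r})$ signed queries.*

**Proof.** The query bound follows from $M=O(m^3\Lambda^{1/r})$.

Consider one round. For a set $B$, let $\pi_B=e(P\cup B)/e(P)$, and let $\hat\pi_B$ be the corresponding fraction of the sample. Put $y=\eta\pi_B+\gamma$. Since $\pi_B\le y/\eta$, Bernstein's inequality gives

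$$\Pr[\,|\hat\pi_B-\pi_B|\ge y\,]\le2\exp\left(-\frac{My^2}{2\pi_B+2y/3}\right)\le2\exp(-M\eta\gamma/3)\le2\exp(-5m).$$

There are at most $2^m$ sets and $m$ rounds. So with probability at least $2/3$ no such deviation ever occurs, and we assume this.

The chosen set satisfies $\hat\pi_B\le\hat\pi_K$, and hence $(1-\eta)\pi_B\le(1+\eta)\pi_K+2\gamma$. As $e(P\cup K)\le t$ and $\eta\le1/3$, it follows that

$$e(P\cup B)\le(1+3\eta)t+3\gamma\,e(P).$$

After Step 2 we therefore have

$$e(P)\le\frac{1+3\eta}{1-3\gamma}\,t+(3\gamma)^r\Lambda(t+1)\le(1+9\eta)t+3\eta(t+1)\le\Big(1+\frac1{2m}\Big)(t+1).$$

Every exception violates some descriptor, so some descriptor removes at least a $1/m$ fraction of the exceptions. Since $(1-\frac1m)(1+\frac1{2m})<1$, Step 3 leaves fewer than $t+1$ exceptions. $\square$

**Theorem 5.** *On $\Lambda$-bounded instances, for any $c$, signed queries give:*

1. *a confident set of size at most $opt+1$, with probability at least $2/3$, using $O(m^5\Lambda)$ queries;*
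2. *ratio $r$, for every integer $r\ge2$, using $O(m^6\Lambda^{1/r})$ queries;*
3. *ratio $\rho$, for every fixed real $\rho>1$, using $m^{O(1)}\Lambda^{1/\lfloor\rho\rfloor}$ queries.*

**Proof.** In each case we return the smallest confident set among $\emptyset$, $[m]$ and the sets produced.

For part 1, run the procedure with $P_0=\emptyset$ and $r=1$ for all $k$. Apply Lemma 3 to $k=opt$.

For part 2 we may assume $r\le m$, since otherwise $\emptyset$ or $[m]$ is a valid answer. Run the procedure for every one-element set $P_0$ and every $k\le m/r$. This makes $O(m^2/r)$ runs. If $opt=0$ or $opt>m/r$, then again $\emptyset$ or $[m]$ is valid. Otherwise, some run has $P_0$ inside an optimal set and $k=opt-1$. Lemma 3 applies to this run, and its output has size at most $r(opt-1)+2\le r\cdot opt$.

Part 3 follows from part 2 when $\rho\ge2$. For $1<\rho<2$, use part 1 and also test all sets of size less than $1/(\rho-1)$. Either these tests find an optimal set, or $opt+1\le\rho\cdot opt$. $\square$

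For confidence 100%, positive queries are enough. These are the queries used in [17].

> **Elimination of candidates**
>
> **Input:** an instance with $c=1$ and an integer $r\ge1$.
>
> **Output:** a confident set of size at most $r\cdot opt$.
>
> For $k=0,1,\dots,m$, let $\mathcal C$ be the family of all $k$-element sets, and repeat while $\mathcal C\neq\emptyset$:
>
> 1. Let $P$ be the union of $r$ independent uniformly random members of $\mathcal C$. If $e(P)=0$, return $P$.
> 2. Trying each descriptor once, extend $P$ to a maximal set $x$ with $e(x)>0$.
> 3. Delete all subsets of $x$ from $\mathcal C$.

**Theorem 6.** *For $c=1$ and every integer $r\ge1$, ratio $r$ is attained with $O(m^3n^{1/r})$ positive queries.*

**Proof.** By maximality, $x$ is the row of an exception. So no confident set is ever deleted, $k$ never exceeds $opt$, and the output has the stated size.

Put $\delta=(2n)^{-1/r}$. Call a row *light* if it contains less than a $\delta$ fraction of the current family $\mathcal C$. The probability that $P$ lies in some light row of the table is at most $n\delta^r=1/2$. Thus each iteration, with probability at least $1/2$, either stops the algorithm or deletes at least a $\delta$ fraction of $\mathcal C$.

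Since $|\mathcal C|\le2^m$, each value of $k$ takes $O(m/\delta)$ iterations in expectation. An iteration costs at most $m+1$ queries, so the expected total is $O(m^3/\delta)$. Stop after three times this bound and apply Markov's inequality. $\square$

### 5.2 The optimal trade-off

**Corollary 1.** *Fix $c\in(0,1]$ and $\rho\ge1$. Let $m/\log n\to\infty$ and $m=n^{o(1)}$. On instances with at most $n$ objects and $m$ descriptors, the least number of queries that gives ratio $\rho$ is*

$$n^{1/\lfloor\rho\rfloor+o(1)}.$$

**Proof.** The upper bound is Theorem 5 with $\Lambda=n$. For $\rho=1$ we read all the rows instead.

For the lower bound, take $s=1$, so that $t+1=\lfloor1/c\rfloor$. Put $\Lambda=(n-1)/\lfloor1/c\rfloor$. Every $\Lambda$-bounded instance with support 1 has at most $n$ objects. Apply Theorem 1 with $r=\lfloor\rho\rfloor$ and an arbitrarily small $\varepsilon$ satisfying $(1-\varepsilon)(r+1)\ge\rho$. $\square$

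Let $\rho^*$ be the infimum of the ratios attainable with $Q$ queries on $\Lambda$-bounded instances with $m$ descriptors.

**Corollary 2.** *Fix $c$. Let $m\to\infty$ and $\ln\Lambda=o(m)$, and put $\theta=\ln\Lambda/\ln Q$.*

1. *If $Q=m^{\omega(1)}$ and $\theta$ tends to a non-integer $\theta_0>1$, then $\rho^*\to\lceil\theta_0\rceil$.*
2. *If $Q=m^{\omega(1)}$ and $\theta\to\infty$, then $\rho^*=(1+o(1))\theta$.*
3. *If $Q=m^\ell$ for a fixed $\ell\ge8$, and $\Lambda\ge m$, then $\rho^*=\Theta(\ln\Lambda/\ln m)$.*

*The same holds for instances with at most $n$ objects, with $n$ in place of $\Lambda$.*

**Proof.** For the upper bounds, use part 2 of Theorem 5 with

$$r=\lceil\theta_0\rceil,\qquad r=\lceil(1+\varepsilon)\theta\rceil,\qquad r=1+\lceil\ln\Lambda/\ln m\rceil,$$

respectively, where $\varepsilon>0$ is arbitrarily small.

For the first two lower bounds, use Theorem 1 with $r=\lfloor\theta_0\rfloor$ and $r=\lfloor(1-2\varepsilon)\theta\rfloor$. For small fixed $\varepsilon$, in both cases we eventually have $\Lambda^{(1-\varepsilon)/r}>Q\ge m^a$. Hence $\rho^*\ge(1-\varepsilon)(r+1)$.

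For the third, take $\varepsilon=1/3$ and $r=\lfloor\ln\Lambda/(\max\{a,2\ell\}\ln m)\rfloor$. If $r\ge1$, Theorem 1 requires at least $m^{4\ell/3}>Q$ queries for ratio $2(r+1)/3$. If $r=0$, the bound $\rho^*\ge1$ suffices.

The last statement follows by taking $s=1$, as in Corollary 1. $\square$

In this range, polynomially many queries can improve the greedy guarantee $1+\ln n$ by a factor of order $\ln m$, and by no more.

For distributed tables, the number of players in Theorem 2 is the smallest possible.

**Corollary 3.** *Fix $c$, $p\ge2$ and $\rho>1$, and consider $p$-player protocols with ratio $\rho$ on $\Lambda$-bounded instances.*

1. *If $\rho<p$, then $m^{O(1)}\Lambda^{1/\lfloor\rho\rfloor}\log n$ bits suffice. For every fixed $\varepsilon>0$ and $m=\lfloor\Lambda^\varepsilon\rfloor$, $\Omega(\Lambda^{1/\lfloor\rho\rfloor})$ bits are necessary.*
2. *If $\rho\ge p$, then $O(m\log n)$ bits suffice.*

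**Proof.** For part 1, the players simulate Theorem 5 by announcing local counts. The lower bound is Theorem 2, since $p\ge\lfloor\rho\rfloor+1$ and the remaining players can hold no objects.

For part 2, player $i$ announces the local support of $T$. For every $k$, he also announces the least number $e_i(k)$ of local exceptions of a $k$-element set. The least $k$ with $\sum_ie_i(k)\le t$ is at most $opt$. Each player writes a set attaining $e_i(k)$. The union of these sets is confident and has size at most $pk$. $\square$

## 6 Conclusions

We have determined the query exponent of approximating the shortest association rule from a template with $m/\log n\to\infty$ and $m=n^{o(1)}$. For every fixed confidence threshold it equals $1/\lfloor\rho\rfloor$, so it changes only at integer ratios. For $\rho>1$ the relevant parameter is $\Lambda$, which for $0\le\alpha<1$ can be taken to be $1/(1-\alpha)$ for the associated $\alpha$-reducts. For exact solutions, Theorem 4 shows that even a constant $\Lambda$ does not help.

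The lower bounds apply to every method that uses COUNT queries, including both algorithms of [17]. The matching algorithms save queries but take exponential time, and for $c<1$ those of Theorem 5 use negated descriptors. We have not determined the exact exponent in the intermediate range $\ln\Lambda=\Theta(m)$, where the steps of Theorem 1 give way to the continuous bound of Theorem 3.
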